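# A SHARP HÖLDER BARRIER FOR WELL-POSED PSEUDOMONOTONE VARIATIONAL INEQUALITIES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how smooth a pseudomonotone operator can be near a well-posed solution of its variational inequality. Suppose that the solution is interior to the feasible set. We prove that, in a 2-uniformly convex Banach space, Hölder continuity of order $\alpha\in(0,1)$ forces Rademacher type $1+\alpha$. For UMD spaces, this type is also sufficient for such an operator to exist. In $L^p(L^q)$, with $1<p,q<\infty$ and $s=\min\{p,q\}<2$, the smallest possible modulus of continuity is of order $t^{s-1}$. In $L^p\oplus L^q$, with $1<p<2\le q<\infty$, the best Hölder exponent jumps from $p-1$ to $1$ when $q$ reaches the conjugate of $p$. In $c_0$, $C[0,1]$ and $L^\infty$, even uniform continuity is impossible. No potential, derivative or coercivity is assumed. The proofs rest on a linearization of the operator along sums of many small vectors with random signs.

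**Keywords.** Duality mapping; Non-Lipschitz operator; Pseudomonotone operator; Rademacher type; Well-posedness.

**2020 Mathematics Subject Classification.** 47H05, 47J20, 46B07, 49K40.

## 1. INTRODUCTION

Let $E$ be a real Banach space, $C\subset E$ a closed convex set, and $A$ an operator with values in $E^*$. A point $\bar x\in C$ solves the variational inequality problem (VIP) if $\langle y-\bar x,A\bar x\rangle\ge0$ for every $y\in C$. The solution is well-posed if nearby feasible points whose residuals tend to zero must converge to it (Definition 2.2; compare [5]). This is the least that is needed if a small residual is to certify a small error.

In 2-uniformly convex and uniformly smooth spaces, Cai et al. [2] and Shehu [3] studied projection methods for monotone Lipschitz operators. Mewomo, Owolabi and Alakoya [1] proposed a shrinking Tseng method in the same spaces for pseudomonotone operators that are only uniformly continuous. Wang, Liu and Yang [4] treated uniformly continuous operators in Hilbert spaces. Both [1] and [4] use the fact that a uniformly continuous map on a convex set is Lipschitz up to an arbitrarily small additive error. This may suggest that dropping the Lipschitz condition changes little. Yet the basic well-posed example in $L^p$, $1<p<2$, is the duality mapping, whose Hölder exponent is only $p-1$. We therefore ask:

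*How far from Lipschitz must a pseudomonotone operator be in order to have a well-posed solution? Can it be smoother than the duality mapping?*

For gradients, the answer follows from the theory of smooth bump functions, begun by Bonic and Frampton [6]. A well-posed minimum of a function with $\alpha$-Hölder derivative yields a bump function of the same smoothness. The space then has an equivalent $(1+\alpha)$-uniformly smooth norm; see Fabian, Whitfield and Zizler [7] and [8, Chapter V]. Recently, Borchard and Wachsmuth [9] showed that a strongly convex function with Lipschitz derivative exists only on spaces isomorphic to a Hilbert space.

The bump function theorem does not extend to monotone operators. On $L^p\oplus L^{p'}$, the map $(x,y)\mapsto(-y,x)$ is a linear monotone isometry onto the dual. It also shows that well-posedness gives no positive lower bound on $\langle x-\bar x,Ax\rangle$, which is the main difficulty.

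We show that an operator can be smoother than the type of the space allows only if, as in this example, parts of the space embed linearly into the dual. Let $A$ be pseudomonotone and uniformly continuous, with modulus $\omega$, on a ball about a well-posed solution $\bar x$. The main consequences, which to our knowledge are new, are as follows. In (i)–(iii), $\bar x$ is interior to $C$.

(i) If $A$ is $\alpha$-Hölder, $0<\alpha<1$, and $E^*$ has type greater than $1+\alpha$, then $E$ has type $1+\alpha$. This covers every 2-uniformly convex space, and is a characterization for those with the UMD property.

(ii) If $E=L^p(L^q)$, $1<p,q<\infty$, and $s=\min\{p,q\}<2$, then $\omega(t)\ge ct^{s-1}$ for small $t$. This order is attained.

(iii) If $E=L^p\oplus L^q$, $1<p<2\le q<\infty$, the best Hölder exponent is $p-1$ for $q<p'$ and $1$ for $q\ge p'$. On $c_0$, $C[0,1]$ and $L^\infty$, no such $A$ exists.

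(iv) If $C$ is an order interval in $L^p$, $1<p<2$, and $\omega(t)=o(t^{p-1})$, then $\bar x$ is an extreme point of $C$.

We also obtain a non-existence result. A monotone operator on $L^p$, $1<p<2$, that is locally Hölder of some order $\alpha>p-1$ has meagre range.

Section 2 collects definitions and known results. Section 3 sets up the random sums. Section 4 proves the linearization theorem and its general consequences. Section 5 treats concrete spaces, and Section 6 concludes.

## 2. PRELIMINARIES

We write $B(x,R)$ for a closed ball, $p'$ for the conjugate exponent of $p$, and $L^p=L^p(0,1)$. The symbols $\varepsilon_i$ denote independent uniform random signs. A normed space has *type* $s\in[1,2]$ if there is $K$ such that
$$\mathbb E\Big\|\sum\varepsilon_iv_i\Big\|\le K\Big(\sum\|v_i\|^s\Big)^{1/s}$$
for all finite families $(v_i)$. *Cotype* $s\ge2$ is defined by the reverse inequality. A space is *finitely representable* in another if each of its finite-dimensional subspaces embeds there with distortion arbitrarily close to $1$. It then inherits the type of that space.

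We use the following standard facts [12].

- All moments of $\|\sum\varepsilon_iv_i\|$ are comparable.
- A 2-uniformly convex space is reflexive, and its dual has type 2.
- Every $L^1$-space has cotype 2.
- For $1<p,q<\infty$, the spaces $L^p(L^q)$ and $L^p\oplus L^q$ have type $\min\{p,q,2\}$, cotype $\max\{p,q,2\}$, and the UMD (unconditional martingale differences) property.

**Definition 2.1.** An operator $A$ on a convex set is *pseudomonotone* if $\langle y-x,Ax\rangle\ge0$ implies $\langle y-x,Ay\rangle\ge0$. Its *modulus of continuity* is
$$\omega(t)=\sup\{\|Ax-Ay\|:\|x-y\|\le t\}.$$
It is *$\alpha$-Hölder* if $\omega(t)\le Ht^\alpha$ for some $H$.

On a convex set, the modulus is subadditive. Hence, for a uniformly continuous map $\Phi$ and any $\eta>0$, there is $K$ such that
$$\|\Phi(x)-\Phi(y)\|\le K\|x-y\|+\eta.\tag{2.1}$$

**Definition 2.2.** The *residual* of $x\in C$ is
$$\operatorname{res}(x)=\sup\{\langle x-y,Ax\rangle:y\in C,\ \|y-x\|\le1\}.$$
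A solution $\bar x$ is *well-posed* if, for some $R>0$, every sequence $(x_n)$ in $C\cap B(\bar x,R)$ with $\operatorname{res}(x_n)\to0$ converges to $\bar x$. If $C=E$, then $\operatorname{res}(x)=\|Ax\|$ and we speak of a *well-posed zero*.

**Remark 2.1.** In the spaces of [1], let $J$ be the normalized duality mapping and $\Pi_C$ the generalized projection. Fix $\lambda>0$. For $x\in C$, the point $y=\Pi_CJ^{-1}(Jx-\lambda Ax)$ satisfies
$$c\|x-y\|^2\le\langle x-y,Jx-Jy\rangle\le\lambda\operatorname{res}(x)\max\{1,\|x-y\|\},$$
where $c>0$ depends on $E$. Thus any local error bound for $\|x-\bar x\|$ in terms of $\|x-y\|$ implies well-posedness.

**Lemma 2.1** (Efron–Stein; see [16]). *For a real function $f$ of finitely many signs, $\operatorname{Var}f\le\frac14\sum_i\mathbb E(f-f^i)^2$, where $f^i$ is $f$ with the $i$-th sign reversed.*

**Lemma 2.2** ([12, 13, 14]). *A UMD space $E$ of type $s\in(1,2]$ has an equivalent $s$-uniformly smooth norm. For this norm, the derivative $J_s$ of $\|\cdot\|^s/s$ is monotone, $(s-1)$-Hölder and onto $E^*$, and $\|J_sx\|=\|x\|^{s-1}$.*

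**Lemma 2.3** (Kenderov, Fitzpatrick; see [15]). *A set-valued monotone operator on a reflexive space is single-valued and norm-to-norm upper semicontinuous at a dense set of points of the interior of its domain.*

**Lemma 2.4** (Rosenthal [17]). *For $\beta\ge1$ and independent $\xi_i\ge0$,*
$$\mathbb E\Big(\sum\xi_i\Big)^\beta\le c_\beta\Big[\Big(\sum\mathbb E\xi_i\Big)^\beta+\sum\mathbb E\xi_i^\beta\Big].$$

## 3. PROPOSED APPROACH

Let $E$ be an arbitrary real Banach space.

**Assumption 3.1**

(A1) $C$ is closed and convex, and $\bar x$ solves the VIP.

(A2) $A:B(\bar x,R)\to E^*$ is pseudomonotone and uniformly continuous, with modulus $\omega$.

(A3) $\bar x$ is well-posed, with the radius $R$ of (A2).

We translate so that $\bar x=0$. By (A3), for each $t>0$ there is $\delta(t)>0$ such that $\operatorname{res}(x)\ge\delta(t)$ whenever $x\in C$ and $t\le\|x\|\le R$.

We extend $A$ to $E$ by composing it with the radial retraction onto $B(0,R)$, which is 2-Lipschitz. The extension is bounded and has modulus at most $2\omega$. Pseudomonotonicity will be used only inside the ball.

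**Fine sums.** Take independent signs $\varepsilon_{ji}$, $j\ge0$, $i\ge1$, on a product space $\Omega$, and call $j$ the *row*. Put $\psi(t)=t^2+t\omega(t)$. A *fine sum* is a sequence $X=(X_n)$ of finite sums $X_n=\sum_{j,i}\varepsilon_{ji}v_{nji}$, with $v_{nji}\in E$, such that
$$\sup_n\mathbb E\|X_n\|<\infty,\qquad \sum_{j,i}\psi(\|v_{nji}\|)\to0.$$
Since $\psi$ is increasing and $\psi(2t)\le4\psi(t)$, the fine sums form a vector space $\mathcal S$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and define the seminorm
$$|X|=\lim_{\mathcal U}\mathbb E\|X_n\|.$$
Let $\mathcal S_0$ consist of the fine sums that use only row $0$. For $X\in\mathcal S_0$, let $X^{(j)}$ be its copy in row $j$.

Call $X$ *feasible* if $\lim_{\mathcal U}\mathbb P(X_n\in C\cap(-C))=1$. The feasible sums form a convex symmetric set.

**The lifted operator.** Let $\mathcal G$ be the ultrapower of $L^2(\Omega;E^*)$. It consists of the bounded sequences $(g_n)$, with the seminorm $\lim_{\mathcal U}\|g_n\|_{L^2}$, modulo null elements. We identify $E^*$ with the constants. Define $\hat A:\mathcal S\to\mathcal G$ by $\hat AX=(AX_n)$, and let $\mathcal L$ be the linear span of its range.

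**Symmetries.** A *symmetry* is a permutation of finitely many rows, combined with reversal of all signs in some rows. Symmetries act linearly and isometrically on $\mathcal S$ and $\mathcal G$, preserve feasibility, and commute with $\hat A$. Averaging over row $j$ defines a linear contraction $Q_j$ on $\mathcal G$.

**Remark 3.1.** Concentration and ultrapowers are standard tools in the nonlinear geometry of Banach spaces [11]. The model for Lemma 4.4 is a theorem of Bianchi, Hadjisavvas and Schaible [10]: if a map on $\mathbb R^n$ and its negative are both pseudomonotone, then it is a positive function times a skew affine map. We do not use that theorem.

## 4. REGULARITY ANALYSIS

Assumption 3.1 is in force up to and including Theorem 4.3.

**Lemma 4.1.** *Let $X,Y,X^1,\dots,X^k\in\mathcal S$.*

*(a) If $\Phi:E^k\to\mathbb R$ is uniformly continuous, then $\operatorname{Var}\Phi(X^1_n,\dots,X^k_n)\to0$.*

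*(b) $\langle Y_n,AX_n\rangle\to0$ in $L^2$.*

*(c) If $A0=0$, then $\|\mathbb EAX_n\|\to0$.*

*(d) $\mathcal L$ is finitely representable in $E^*$.*

*Proof.* (a) Give $E^k$ the sum norm, and choose $K$ for $\eta$ as in (2.1). The function $\inf_{u}\{\Phi(u)+K\|\cdot-u\|\}$ is $K$-Lipschitz and within $\eta$ of $\Phi$. Its variance tends to zero by Lemma 2.1, because the sums of the squared norms of the coefficients do. Now let $\eta\to0$.

(b) Using a single index for the signs, write $X_n=\sum\varepsilon_iv_i$ and $Y_n=\sum\varepsilon_iw_i$. Averaging the $i$-th term first over $\varepsilon_i$ gives
$$\sup_{x\in E}\big|\mathbb E\langle Y_n,A(x+X_n)\rangle\big|\le2\sum\|w_i\|\,\omega(\|v_i\|)\le2\sum\big(\psi(\|v_i\|)+\psi(\|w_i\|)\big)\to0.\tag{4.1}$$
Let $\pi$ be the radial retraction onto the ball of radius $1+\sup_n\mathbb E\|Y_n\|$. By (a), applied to the norm, $\|Y_n-\pi Y_n\|\to0$ in $L^2$. By (a) again, $\operatorname{Var}\langle\pi Y_n,AX_n\rangle\to0$. Together with (4.1), this proves (b).

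(c) In this case $\langle x,Ax\rangle\ge0$ on the ball, and hence on $E$. For $t>0$, (4.1) gives, uniformly over unit vectors $e$,
$$0\le\mathbb E\langle X_n+te,A(X_n+te)\rangle\le o(1)+t\langle e,\mathbb EAX_n\rangle+2t\omega(t).$$
Thus $\limsup\|\mathbb EAX_n\|\le2\omega(t)$ for every $t>0$.

(d) Let $g^1,\dots,g^k\in\mathcal L$ be linearly independent. Represent each $g^l$ by a fixed linear combination $(g^l_n)$ of sequences of the form $(AX_n)$. By (a), for every $c\in\mathbb R^k$, the random variable $\|\sum c_lg^l_n\|$ tends to $\|\sum c_lg^l\|$ in probability along $\mathcal U$. The $g_n^l$ are uniformly bounded, so a finite net makes this convergence uniform for $c$ in the unit sphere. Evaluation at a suitable $n$ and a suitable point of $\Omega$ gives the required embedding. □

In particular, $\|X_n\|\to|X|$ in probability along $\mathcal U$, and
$$\|\hat AX-\hat AY\|\le2\omega(|X-Y|).\tag{4.2}$$

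The next lemma applies Minty's perturbation argument at several points at once.

**Lemma 4.2.** *Let $X^1,\dots,X^k\in\mathcal S$ satisfy $|X^l|<R$, and let $Z$ be their average. There are $c_0,\dots,c_k\ge0$, with sum $1$, such that*
$$c_0\hat AZ=\sum_{l=1}^kc_l\hat AX^l.$$

*Proof.* For $c$ in the simplex, put
$$\Phi_{n,c}=\Big\|\sum_{l\ge1}c_lAX^l_n-c_0AZ_n\Big\|.$$
Fix $d>0$. Choose $t>0$ with $2\omega(t)<d$ and $\max_l|X^l|<R-t$. By Lemma 4.1, with probability tending to $1$ along $\mathcal U$,
$$\|X_n^l\|\le R-t,\qquad|\langle Z_n-X^l_n,AX^l_n\rangle|\le td\qquad(1\le l\le k).$$

Suppose that $\min_c\Phi_{n,c}>d$ at some point of this event. Weak* separation then gives a unit vector $e\in E$ with
$$\langle e,AX^l_n\rangle>d\quad(1\le l\le k),\qquad\langle e,AZ_n\rangle<-d.$$
The point $u=Z_n+te$ lies in $B(0,R)$, and $\langle u-X^l_n,AX_n^l\rangle\ge0$. By pseudomonotonicity, $\langle u-X^l_n,Au\rangle\ge0$. Averaging over $l$ gives $\langle e,Au\rangle\ge0$. This contradicts $\langle e,Au\rangle<-d+2\omega(t)<0$.

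Hence $\min_c\Phi_{n,c}\to0$ in probability along $\mathcal U$. The functions $c\mapsto\Phi_{n,c}$ are uniformly bounded and uniformly Lipschitz. By Lemma 4.1(a) and a finite net, $\sup_c|\Phi_{n,c}-\mathbb E\Phi_{n,c}|\to0$ in probability. Therefore $\lim_{\mathcal U}\min_c\mathbb E\Phi_{n,c}=0$. The $\mathcal U$-limit of the minimizers is the required $c$. □

**Lemma 4.3.** *Let $U,V\in\mathcal S$ satisfy $|U|+|V|<R$ and $\hat AU\ne0$. If some symmetry fixes $U$ and maps $V$ to $-V$, then*
$$\hat A(U+V)+\hat A(U-V)\in[0,\infty)\,\hat AU.$$

*Proof.* Lemma 4.2 gives $c_0\hat AU=c_1\hat A(U+V)+c_2\hat A(U-V)$. Here $c_1+c_2>0$, since $\hat AU\ne0$. Apply the symmetry and add the two identities. □

**Lemma 4.4.** *Let $W\in\mathcal S$ use only row $2$, with $|W|<R$ and $\hat AW\neq0$. There are $r\in(0,R-|W|)$ and a bounded linear map $T:\mathcal S_0\to\mathcal L$ such that*
$$\hat A(W+X)=a(X)\,(\hat AW+TX)\qquad(X\in\mathcal S_0,\ |X|<r),$$
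*where $a(X)=a(-X)\in[\frac12,\frac32]$.*

*Proof.* Choose $\varphi\in\mathcal G^*$ with $\varphi(\hat AW)=1$ and $\|\varphi\|=1/\|\hat AW\|$. Replacing $\varphi$ by $\varphi Q_0Q_1$, we make it invariant under the symmetries of rows $0$ and $1$. Only these symmetries are used in this proof.

Choose $r>0$ with $|W|+4r<R$ and $4\omega(4r)\le\|\hat AW\|$. For $V$ using only rows $0$ and $1$, with $|V|<4r$, put
$$a(V)=\varphi(\hat A(W+V)),\qquad G(V)=\frac{\hat A(W+V)}{a(V)}-\hat AW.$$
By (4.2), $a(V)\in[\frac12,\frac32]$. The function $a$ is invariant under the symmetries. The map $G$ is bounded, commutes with the symmetries, and satisfies $G(0)=0$.

Let $U,V$ use only these two rows, with $|U|+|V|<4r$. Suppose that a symmetry $\sigma$ fixes $U$ and negates $V$. Then $a(U+V)=a(U-V)$. Apply Lemma 4.3 to $W+U$ and $V$, and use $\varphi$ to identify the scalar factor. This gives
$$G(U+V)+G(U-V)=2G(U).\tag{4.3}$$
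Taking $U=0$ and reversing both rows shows that $G$ is odd. Next, $\sigma$ composed with the reversal of both rows fixes $V$ and negates $U$. So (4.3) also holds with $U$ and $V$ exchanged. Adding the two identities gives
$$G(U+V)=G(U)+G(V).\tag{4.4}$$

Now let $X,Y\in\mathcal S_0$ be arbitrary with $|X|,|Y|<r$, and let $X',Y'$ be their copies in row $1$. Reversal of row $1$ shows that (4.4) applies to the pairs $(X+Y,X'-Y')$, $(X,X')$ and $(Y,-Y')$. Exchange of the two rows shows that it applies to $(X+X',Y-Y')$. Hence
$$\begin{aligned}G(X+Y)+G(X'-Y')&=G(X+X')+G(Y-Y')\\&=G(X)+G(Y)+G(X')-G(Y').\end{aligned}$$
Reversing row $1$ changes the sign of the primed terms at both ends. Adding the resulting identity to this one, we obtain $G(X+Y)=G(X)+G(Y)$.

Thus $G$ is bounded and additive on a ball of $\mathcal S_0$. The formula $TX=kG(X/k)$, for large integers $k$, extends it to a bounded linear map. □

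We can now prove the linearization theorem.

**Theorem 4.1.** *Under Assumption 3.1, there is a bounded linear map $T:\mathcal S_0\to\mathcal L$ such that, for every $\rho>0$,*
$$\inf\{\|TX\|:X\in\mathcal S_0\text{ feasible},\ |X|\ge\rho\}>0.$$

*Proof.* We may assume that some feasible $U\in\mathcal S_0$ has $|U|>0$, since otherwise there is nothing to prove. By scaling, it suffices to consider $|X|=\rho$ with $\rho$ small.

**Step 1.** For feasible $X\in\mathcal S$ with $0<|X|<R$, and all $a\ge0$,
$$\|\hat AX-aA0\|\ge\delta(|X|/2).\tag{4.5}$$

Indeed, if $\pm X_n\in C$, then $\langle X_n,A0\rangle=0$, because $0$ solves the VIP. Hence $\langle X_n-y,A0\rangle\le0$ for all $y\in C$. With probability tending to $1$ along $\mathcal U$, we therefore have
$$\delta(|X|/2)\le\operatorname{res}(X_n)\le\|AX_n-aA0\|.$$

**Step 2.** The theorem holds if $A0\ne0$.

Apply Lemma 4.4 with $W=0$. For feasible $X\in\mathcal S_0$ with $|X|=\rho<r$, (4.5) gives $\frac32\|TX\|\ge\delta(\rho/2)$.

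From now on, let $A0=0$. Scale $U$ so that $2U$ is feasible and $|U|<R/4$. Put $W=U^{(2)}$. Then $\hat AW\ne0$ by (4.5), and Lemma 4.4 supplies $r$, $a$ and $T$. By Lemma 4.1(c), $Q_j\hat AV=0$ whenever $V$ uses only row $j$.

**Step 3.** If $X\in\mathcal S_0$, $|X|<r$ and $\hat AX\ne0$, then $TX\in[0,\infty)\hat AX$.

Let $V$ use only rows $0$ and $2$, with $|V|<R$. For small $t>0$, we have $\hat A(tU^{(1)})\ne0$ by (4.5). Lemma 4.3 then gives
$$Q_1\big[\hat A(tU^{(1)}+V)+\hat A(tU^{(1)}-V)\big]=0.$$
Letting $t\to0$ shows that $\hat A(-V)=-\hat AV$. Consequently,
$$2a(X)TX=\hat A(W+X)-\hat A(W-X)=\hat A(X+W)+\hat A(X-W).$$
The right side belongs to $[0,\infty)\hat AX$ by Lemma 4.3.

**Step 4.** $T\ne0$.

Suppose that $T=0$, and choose an integer $N\ge2$ with $|U|/N<r$. By Lemma 4.4 and permutation of rows, there is $b>0$ such that
$$\hat A\big(U^{(j)}+U^{(0)}/N\big)=b\,\hat AU^{(j)}\qquad(1\le j\le N).$$
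The average of the $N$ arguments is $Z=(U^{(0)}+\dots+U^{(N)})/N$. Lemma 4.2 gives
$$c_0\hat AZ=b\sum_{j=1}^Nc_j\hat AU^{(j)}.$$
The vectors $\hat AU^{(0)},\dots,\hat AU^{(N)}$ are linearly independent, as one sees by applying $I-Q_j$. The left side is invariant under the exchange of rows $0$ and $j$. Hence $c_j=0$ for all $j\ge1$, and $\hat AZ=0$. But $Z$ is feasible, and $|U|/N\le|Z|\le2|U|<R$. This contradicts (4.5).

**Step 5.** The lower bound.

Fix $\rho<r/2$, and choose $\eta\in(0,r/2)$ with $4\omega(\eta)\le\delta(\rho/2)$. Choose $Y\in\mathcal S_0$ with $|Y|=\eta$ and $\|TY\|\ge\eta\|T\|/2$.

Let $X\in\mathcal S_0$ be feasible with $|X|=\rho$. Let $\chi\in\mathcal G^*$ have norm one and satisfy $\chi(\hat AX)=\|\hat AX\|$. By (4.2) and (4.5),
$$\chi(\hat A(X\pm Y))\ge\tfrac12\|\hat AX\|\ge\tfrac13\|\hat A(X\pm Y)\|>0.$$
By Step 3, $\chi(T(X\pm Y))\ge\frac13\|T(X\pm Y)\|$. Adding these two inequalities gives
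$$2\|TX\|\ge\tfrac13\big(\|TX+TY\|+\|TX-TY\|\big)\ge\tfrac23\|TY\|.$$
Hence $\|TX\|\ge\eta\|T\|/6>0$, independently of $X$. □

Call a subspace $E_0\subset E$ *free* if $\bar x+h\in C$ for all $h\in E_0$ of sufficiently small norm. If $\bar x$ is interior to $C$, then $E$ itself is free. Fine sums with coefficients in a free subspace are feasible once their seminorm is small. So Theorem 4.1 gives $\kappa>0$ such that
$$\kappa|X|\le\|TX\|\le\|T\|\,|X|\qquad\text{for all }X\in\mathcal S_0\text{ with coefficients in }E_0.\tag{4.6}$$

**Theorem 4.2.** *Under Assumption 3.1, let $A$ be $\alpha$-Hölder, $0<\alpha<1$, and let $E^*$ have type $q>1+\alpha$. Then every free subspace has type $1+\alpha$.*

*Proof.* Put $s=1+\alpha$. Let $\tau_n$ be the type $s$ constant of a free subspace $E_0$ for families of at most $n$ vectors. Suppose that $\tau_n\to\infty$. Choose $v_{n1},\dots,v_{nn}\in E_0$ with
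$$\mathbb E\Big\|\sum_i\varepsilon_{0i}v_{ni}\Big\|=1,\qquad b_n:=\sum_i\|v_{ni}\|^s\le(2/\tau_n)^s.$$
Since $\psi(t)=O(t^s)$ near $0$, these sums and all their subsums define fine sums.

Fix $k$, and give index $i$ the weight $\|v_{ni}\|^s$. Discard the indices of weight greater than $b_n/k$. Their vectors have total norm at most $kb_n^{1/s}$, which tends to $0$. Go through the other indices in order, closing a group as soon as its weight reaches $b_n/k$. This yields $k+1$ groups, some possibly empty, each of weight at most $2b_n/k$.

The corresponding fine sums $X^1,\dots,X^{k+1}$ satisfy
$$|X^l|\le\sup_n\tau_n(2b_n/k)^{1/s}\le4k^{-1/s},\qquad\Big|\sum_l\pm X^l\Big|=1,$$
for every choice of signs. By Lemma 4.1(d), $\mathcal L$ has type $q$, with some constant $K$. Now (4.6) gives
$$\kappa\le4K\|T\|(k+1)^{1/q}k^{-1/s},$$
which is false for large $k$. □

A finite-dimensional space $F$ is *$(p,\lambda)$-divisible* in $E_0$ if there is a constant $c$ with the following property. For every $m$, there are linear maps $V_1,\dots,V_m:F\to E_0$ such that
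$$\|V_i\|\le cm^{-1/p},\qquad\|z\|\le\mathbb E\Big\|\sum_i\varepsilon_iV_iz\Big\|\le\lambda\|z\|\quad(z\in F).$$

**Theorem 4.3.** *Under Assumption 3.1, let $E_0$ be free, let $1\le p<2$, and suppose that*
$$\liminf_{t\to0}\omega(t)/t^{p-1}=0.\tag{4.7}$$
*Then there is $K$ such that every space that is $(p,\lambda)$-divisible in $E_0$ embeds linearly into $E^*$ with distortion at most $K\lambda$.*

*Proof.* Choose $t_n\to0$ realizing (4.7), and put $m_n=\lceil t_n^{-p}\rceil$. For every fixed $c$,
$$m_n\psi(cm_n^{-1/p})=O\big(t_n^{2-p}+t_n^{1-p}\omega(t_n)\big)\to0.\tag{4.8}$$
Using the maps for $m=m_n$, set $X_n(z)=\sum_i\varepsilon_{0i}V_iz$. Then $z\mapsto X(z)$ is a linear map into $\mathcal S_0$, and $\|z\|\le|X(z)|\le\lambda\|z\|$. By (4.6) and Lemma 4.1(d), we may take $K=2\|T\|/\kappa$. □

**Corollary 4.1.** *Under Assumption 3.1, let $1<p<2$. Suppose that a free subspace contains an isomorphic copy of $\ell_p$, and that $E^*$ has type greater than $p$. Then $\omega(t)\ge ct^{p-1}$ for some $c>0$ and all small $t$.*

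*Proof.* The spaces $\ell_p^k$ are $(p,\lambda)$-divisible with a common $\lambda$: up to a fixed normalization, let $V_iz$ be $m^{-1/p}z$, placed in the $i$-th of $m$ disjoint blocks of coordinates. These spaces do not embed uniformly into a space of type greater than $p$. Hence (4.7) fails. □

For the spaces considered in [1], we obtain the following answer.

**Corollary 4.2.** *Let $E$ be 2-uniformly convex and $0<\alpha<1$. Consider the statements:*

*(a) some monotone, locally $\alpha$-Hölder operator $E\to E^*$ has non-meagre range;*

*(b) some pseudomonotone $\alpha$-Hölder operator on a ball has a well-posed zero at its centre;*

*(c) $E$ has type $1+\alpha$.*

*Then (a)$\Rightarrow$(b)$\Rightarrow$(c). If $E$ is a UMD space, all three are equivalent.*

*Proof.* Let $A$ be as in (a). Suppose that $\|x_k\|\le n$ and $Ax_k\to f$. A weak cluster point $x$ of $(x_k)$ satisfies $\langle y-x,Ay-f\rangle\ge0$ for all $y$, so $Ax=f$ by continuity. Thus each set $A(B(0,n))$ is closed, and one of them has an interior point.

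Lemma 2.3, applied to $A^{-1}$, gives $f=A\bar x$ such that $Ax_k\to f$ implies $x_k\to\bar x$. The monotone operator $A-f$, restricted to a small ball about $\bar x$, satisfies (b).

Since $E^*$ has type 2, Theorem 4.2 gives (b)$\Rightarrow$(c). For UMD spaces, Lemma 2.2 gives (c)$\Rightarrow$(a). □

In particular, let $A$ be monotone and locally $\alpha$-Hölder on $L^p$, with $1<p<2$ and $\alpha>p-1$. Then $Ax=f$ has no solution for a residual set of $f\in L^{p'}$.

## 5. EXAMPLES

We first need a linear fact. It is presumably known, and we include a proof. Constants implicit in $\lesssim$ do not depend on $k$.

**Lemma 5.1.** *Let $1<s<2<u<\infty$. The spaces $\ell_u^k(\ell_s^k)$ do not embed uniformly into $L^s(L^u)$, and the spaces $\ell_s^k(\ell_u^k)$ do not embed uniformly into $L^u(L^s)$.*

*Proof.* Suppose otherwise, and normalize the embeddings. Let $x_{ij}$ be the images of the unit vectors, with $i$ the outer index. Put $f_{ij}(t)=\|x_{ij}(t)\|$. Choose $j(1),\dots,j(k)$ independently and uniformly in $\{1,\dots,k\}$, and set $S=\sum_i\varepsilon_ix_{i,j(i)}$.

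In the first case, $\|S\|\lesssim k^{1/u}$. Type 2 of $L^u$ and Hölder's inequality give, for each $i$,
$$k\lesssim\int\Big(\sum_jf_{ij}^2\Big)^{s/2}\lesssim k^{s/2}\Big(\int\max_jf_{ij}^s\Big)^{1-s/2}.$$
Hence $\int\max_jf_{ij}^s\gtrsim k$. For fixed $t$, select one maximizing index $j$ for each $i$. The event that $j(i)$ is the selected index for a given $i$, and for no other $i$, has probability at least $1/(ek)$. These events are disjoint, so
$$\mathbb E\|S\|^s\ge\int\mathbb E\max_if_{i,j(i)}^s\ge\frac1{ek}\sum_i\int\max_jf_{ij}^s\gtrsim k.$$
This is a contradiction for large $k$.

In the second case, $\|S\|\gtrsim k^{1/s}$. Cotype 2 of $L^s$ gives $\int(\sum_jf_{ij}^2)^{u/2}\lesssim k$. Hence $g_i=(k^{-1}\sum_jf_{ij}^s)^{1/s}$ satisfies $\|g_i\|_u\lesssim k^{1/u-1/2}$. Type $s$ of $L^s$ and Lemma 2.4 give
$$\mathbb E\|S\|^u\lesssim\int\Big(\sum_ig_i^s\Big)^{u/s}+\frac1k\sum_{i,j}\int f_{ij}^u\lesssim k^{u/s+1-u/2}+k=o(k^{u/s}),$$
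again a contradiction. □

In Examples 5.1–5.3, we consider operators satisfying Assumption 3.1 with $\bar x$ interior to $C$.

**Example 5.1.** *Let $E=L^p(L^q)$, with $1<p,q<\infty$ and $s=\min\{p,q\}<2$. Then $\omega(t)\ge ct^{s-1}$ for small $t$, and this order is attained.*

Identify $\ell_p^k(\ell_q^k)$ with the step functions on a $k\times k$ grid. In a variable whose exponent is $s$, cut each grid interval into $m$ equal pieces. Let $V_i$ be restriction to the union of the $i$-th pieces. This shows that $\ell_p^k(\ell_q^k)$ is $(s,1)$-divisible in $E$.

If the estimate fails, Theorem 4.3 embeds these spaces uniformly into $E^*=L^{p'}(L^{q'})$. Put $u=\max\{p,q\}$. The dual has type $\min\{2,u'\}$ and cotype $s'$. The embeddings of $\ell_s^k$ force $u\ge s'$, and those of $\ell_u^k$ force $u\le s'$. The remaining case $u=s'$ is excluded by Lemma 5.1. The operator $J_s$ of Lemma 2.2 attains the order $t^{s-1}$.

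**Example 5.2.** *Let $E=L^p\oplus_2L^q$, with $1<p<2\le q<\infty$. The best Hölder exponent is $p-1$ if $q<p'$, and $1$ if $q\ge p'$.*

If $q<p'$, then $E^*$ has type $q'>p$, and the claim follows from Corollary 4.1 and Lemma 2.2.

If $q\ge p'$, there is a linear isometric embedding $V:L^p\to L^{q'}$ [18]. The normalized duality mapping $J$ of $L^q$ is Lipschitz. Hence
$$A(x,y)=(-V^*y,\ Vx+Jy)$$
is Lipschitz. It is monotone, being the sum of a skew linear operator and a monotone one. Its zero is well-posed, because
$$\|y\|^2\le\|(x,y)\|\,\|A(x,y)\|,\qquad\|x\|\le\|A(x,y)\|+\|y\|.$$
Taking $q=p'$ also shows that no type of $E^*$ below $1+\alpha$ suffices in Theorem 4.2.

**Example 5.3.** *If $E$ is $c_0$, $C[0,1]$ or $L^\infty$, no such operator exists.*

For $p=1$, condition (4.7) follows from uniform continuity. The space $\ell_1^m(\ell_\infty^k)$ is polyhedral, so it embeds isometrically into some $\ell_\infty^N$, and hence into $E$. Placing $z/m$ in the $i$-th block shows that $\ell_\infty^k$ is $(1,1)$-divisible in $E$. By Theorem 4.3, the spaces $\ell_\infty^k$ would embed uniformly into $E^*$. This is impossible, since $E^*$ is an $L^1$-space and has cotype 2.

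**Example 5.4.** *Let $E=L^p$, $1<p<2$, and $C=\{x:f\le x\le g\}$, where $f,g\in L^p$. A point $\bar x\in C$ is a well-posed solution for some operator satisfying (A2) and (4.7) if and only if $\bar x(t)\in\{f(t),g(t)\}$ almost everywhere.*

Suppose that such an operator exists, and that $f+h\le\bar x\le g-h$ on a set $D$ of positive measure, for some $h>0$. Put $\rho=\|h\mathbf 1_D\|$. Divide $D$ into $k$ sets of equal measure, and divide each of these into $m_n$ equal pieces, with $m_n$ as in (4.8). Assign the value $\pm h$ to each piece, using distinct signs from row $0$.

The $k$ sets give fine sums $X^1,\dots,X^k$ with $|X^l|=\rho k^{-1/p}$. Every sum $\sum\pm X^l$ is feasible and has seminorm $\rho$. Since $\mathcal L$ has type 2, some choice of signs gives
$$\Big\|T\sum\pm X^l\Big\|\lesssim k^{1/2-1/p}\to0.$$
This contradicts Theorem 4.1.

Conversely, suppose that $\bar x\in\{f,g\}$ almost everywhere. Take the constant operator whose value is $1$ on $\{\bar x=f\}$ and $-1$ elsewhere. Then $\bar x$ is a solution, and $\operatorname{res}(x)\ge\|x-\bar x\|_1$ on $C\cap B(\bar x,1)$. Well-posedness follows by dominated convergence.

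At the critical modulus $t^{p-1}$, the restriction disappears. Every $\bar x\in C$ is a well-posed solution for $Ax=|x-\bar x|^{p-1}\operatorname{sgn}(x-\bar x)$.

## 6. CONCLUSION

Near a well-posed solution, a uniformly continuous pseudomonotone operator induces a linear embedding of the fine sums in any free subspace into a space finitely representable in the dual. In 2-uniformly convex UMD spaces, this determines exactly which Hölder exponents in $(0,1)$ are compatible with a well-posed zero. In $L^p$, $1<p<2$, no pseudomonotone operator with a well-posed interior solution has a modulus of smaller order than that of the duality mapping. Methods intended to cover such problems must therefore allow non-Lipschitz operators, as in [1].

We have not treated the borderline $q=1+\alpha$ in Theorem 4.2, or the converse in Corollary 4.2 without the UMD property.
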